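\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{Complete Parameterization of Orthogonal Convolutions with Linear Kernel Size and Optimal Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete Parameterization of Orthogonal Convolutions}
\institute{}
\maketitle

\begin{abstract}
Orthogonal convolutional layers with finite kernels are assembled from one-dimensional ones. The existing constructions miss some orthogonal convolutions, and a complete parameterization with controlled kernel size has been posed as an open question. We solve it for layers that may use auxiliary channels. Every orthogonal convolution with a $k\times k$ kernel is computed exactly by two separable orthogonal layers of combined kernel size $5k-6$. In $d$ dimensions, exactly $3d-2$ one-dimensional passes are necessary and sufficient, whereas approximation takes exactly $2d-1$. In both cases we determine all orders of the axes that work. The construction is explicit and does not involve the image resolution.
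\end{abstract}

\section{Introduction}

Convolutions that preserve the Euclidean norm keep gradients stable in very deep networks~\cite{xiao} and provide robustness certificates~\cite{li,cayley}. The standard way to obtain one with a finite kernel is to compose orthogonal convolutions that each act along a single spatial axis. We call such a factor a \emph{pass}. BCOP~\cite{li} alternates short horizontal and vertical passes, while the separable layer SC-Fac~\cite{su} makes one pass per axis.

In one dimension these constructions are complete, but in two dimensions neither is. Boissin et al.~\cite{aoc} therefore state the complete parameterization of orthogonal convolutions with controlled kernel size as an open question. They also leave undecided its smallest case: whether $3\times3$ BCOP contains every $2\times2$ orthogonal convolution.

We answer the general question for layers with \emph{auxiliary channels}, which are zero at the input and dropped at the output. Such channels are already used in~\cite{li} to make the parameter space connected. In two dimensions we prove that four passes of combined kernel size $5k-6$ compute every $k\times k$ orthogonal convolution, and that three passes do not, however wide or long they are. In $d$ dimensions the exact number is $3d-2$, with kernel size $\mathcal O(dk)$. For a $3\times3$ convolution with $c$ channels, $4c$ channels and size $7\times7$ are enough. We also show that no bounded number of passes works without auxiliary channels. For $2\times2$ kernels none are needed, and the answer to the smallest case is yes.

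The construction starts from the idea behind the norm bound of Grishina, Gorbunov and Rakhuba~\cite{tn}. They write the spectral density matrix as the kernel tensor contracted with one Fourier vector per axis, and normalize these vectors at the price of a factor $\sqrt{hw}$ for an $h\times w$ filter. We observe that \emph{a normalized Fourier vector is itself a norm-preserving pass}. Their contraction is thus a network of passes, which computes a scaled-down copy of the convolution. Longer Fourier vectors reduce the loss to a factor of $2$, and orthogonality lets us cancel this factor exactly.

\section{Related work}

Orthogonal convolutions are known in signal processing as paraunitary filter banks. Their factorization in one dimension is classical~\cite{vaid,kt}. A structure covering all two-dimensional ones of a given degree was sought in~\cite{liu}; see~\cite{park} for examples without a factorization of minimal degree. The work~\cite{li} proves that BCOP is incomplete and asks whether reordering its factors helps. That question fixes the width, and we address it only for $2\times2$ kernels. The Cayley layer~\cite{cayley} avoids factorization, but its kernel is as large as the image. To our knowledge, no earlier construction covers all orthogonal convolutions with a bounded number of separable layers, see Table~\ref{tab}.

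Products of passes also arise in multivariate quantum signal processing. The circuits of~\cite{jing} have minimal degree and implement a scalar polynomial up to a normalization such as the $\ell_1$ norm of its coefficients. Those of~\cite{shen} reach $1+\tau$ times a noncommutative norm with degree overhead $\mathcal O(\tau^{-1/2})$. The work~\cite{low} approximates transfer functions by contracting a Toeplitz matrix with two ``clock'' vectors. Our Lemma~\ref{lem:window} is of the same kind, and its wide and narrow windows are the classical device of de la Vall\'ee Poussin.

Several other tools come from quantum algorithms. Cancelling a factor $2$ with reflections is oblivious amplitude amplification~\cite{berry}, and its Chebyshev form is singular value transformation~\cite{qsvt}. We track intermediate states by their Gram matrices, as in~\cite{bss,laneve}. A direct application of~\cite{berry} to Lemma~\ref{lem:window} uses $6d-5$ passes. The new ingredients are a way to perform the amplification one axis at a time, which gives $3d-2$, and the matching lower bound.

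\begin{table}
\centering
\caption{\label{tab}Constructions of $k\times k$ orthogonal convolutions with $c$ input and $c$ output channels. ``Size'' is the kernel size of the whole composition.}
\begin{tabular}{lcccc}
\toprule
Method & Complete & Passes & Size & Width\\
\midrule
BCOP~\cite{li} & no & $2(k-1)$ & $k$ & $c$ or $2c$\\
SC-Fac~\cite{su} & no & $2$ & $k$ & $c$\\
Cayley~\cite{cayley} & no & -- & image size & $c$\\
Theorem~\ref{th:2d} & yes & \ $4$ (optimal for $k\ge3$)\ & $5k-6$ & $4(k-1)^2c$\\
Proposition~\ref{pr:narrow} & yes & $5$ & $5k-6$ & $2kc$\\
Proposition~\ref{pr:narrow}, $k=3$ & yes & $4$ (optimal) & $7$ & $4c$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and notation}

\subsection{Background on convolutions}

Let $\T$ be the unit circle. Intervals such as $[0,k)$ consist of integers. We identify a $d$-dimensional convolution with its spectral density matrix
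\[
F(z)=\sum_a K_a z^a,\qquad z\in\T^d,\quad z^a=z_1^{a_1}\cdots z_d^{a_d},\quad K_a\in\mathbb R^{c_{out}\times c_{in}}.
\]
The sum is finite and the coefficients are always real. Composition corresponds to the matrix product. With circular padding the layer acts through the values of $F$ at roots of unity, so an identity between such matrices holds at every resolution.

We write $\|F\|=\sup_z\|F(z)\|_2$. By Plancherel's theorem, this bounds the spectral norm of every finite block matrix $[K_{\alpha-\beta}]_{\alpha\in A,\beta\in B}$. We call $F$ an \emph{isometry} if $F^*F=I$ on $\T^d$, and \emph{orthogonal} if $F^*F=I$ or $FF^*=I$. It has \emph{size} $k$ if its exponents along each axis lie in an interval of $k$ integers. For the convolution to be represented we assume $k\ge2$ and, after a shift, $K_a=0$ outside $[0,k)^d$.

\subsection{Passes and schedules}

A \emph{pass along axis $i$} is a convolution that depends only on $z_i$. A \emph{schedule} is a sequence of axes $s=(s_1,\dots,s_\ell)$. The letter $E$ denotes the first columns of an identity matrix, as many as the context requires. Thus $E$ appends zero channels and $E^T$ drops channels.

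\begin{definition}
The schedule $s$ \emph{realizes} $F$ with width $m$ if there are orthogonal $m\times m$ passes $W_t$ along the axes $s_t$ such that $F=E^TW_\ell\cdots W_1E$.
\end{definition}

If $F$ is an isometry, comparing column norms gives $W_\ell\cdots W_1E=EF$. The auxiliary channels then return to zero, and no information is discarded. A \emph{separable layer} is a product of passes with the schedule $(1,\dots,d)$.

\subsection{One-dimensional factorization}

The next two lemmas are standard. We include proofs to record the sizes.

\begin{lemma}[\cite{vaid,kt}]\label{lem:1d}
An isometry $C(z)$ in one variable with exponents in $[a,a+r]$ can be written as $C=WE$, where
\[
W(z)=z^a(I-P_1+zP_1)\cdots(I-P_r+zP_r)\,O,
\]
the $P_j$ are symmetric projectors and $O$ is an orthogonal matrix.
\end{lemma}
\begin{proof}
Let $a=0$. The case $r=0$ is clear. For $r\geq1$, the coefficient of $z^r$ in $C^*C=I$ gives $C_0^TC_r=0$. Let $P_1$ project onto the range of $C_r$. Then $(I-P_1+z^{-1}P_1)C$ is an isometry with exponents in $[0,r-1]$, and induction applies. \qed
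\end{proof}

\begin{lemma}\label{lem:dil}
(i) If a pass $Z$ has $q$ columns and $\|Z\|\le1$, then appending $2q$ rows turns it into an isometric pass of the same size.

(ii) Let $F=Z_\ell\cdots Z_1$, where $Z_t$ is a $q_t\times q_{t-1}$ pass with $\|Z_t\|\le1$. Then $F$ is realized with the same schedule, the same sizes, and width $q_\ell+2\sum_{t<\ell}q_t$.
\end{lemma}
\begin{proof}
The matrix Fej\'er--Riesz theorem~\cite{fr} states that a $q\times q$ trigonometric polynomial of degree $r$ that is positive semidefinite on $\T$ equals $Y^*Y$ for a complex $q\times q$ polynomial $Y$ of degree at most $r$. Apply it to $I-Z^*Z$ and write $Y=Y_1+\mathrm iY_2$, where $Y_1,Y_2$ have real coefficients. Taking real parts of the coefficients gives $I-Z^*Z=Y_1^*Y_1+Y_2^*Y_2$. For (i), append $Y_1$ and $Y_2$, shifted to the exponent interval of $Z$.

For (ii), extend each $Z_t$ in this way and carry the appended channels through all later steps, multiplying them only by monomials. We obtain a chain of isometric passes of nondecreasing dimensions whose first $q_\ell$ outputs are $F$. Pad them with zero rows and apply Lemma~\ref{lem:1d}. \qed
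\end{proof}

\subsection{Fourier vectors and windowed unfoldings}

For a box $A=A_1\times\dots\times A_d\subset\mathbb Z^d$, put
\[
\varphi_A(z)=|A|^{-1/2}(z^\alpha)_{\alpha\in A},\qquad \Phi_A(z)=\varphi_A(z)\otimes I,
\]
with the size of $I$ given by the context. The column $\varphi_A$ is a tensor product of $d$ unit vectors. Hence $\Phi_A$ is a product of $d$ isometric passes, \emph{in any prescribed order of the axes}.

Fix $N\ge1$, let $M=N+k-1$, and let $S$ be a set of axes. Define the boxes $A=A(S)$ and $B=B(S)$ by
\[
A_i=[0,M),\ \ B_i=[0,N)\quad(i\in S),\qquad
A_i=[0,N),\ \ B_i=[1-k,N)\quad(i\notin S).
\]
The \emph{windowed unfolding} of the kernel is the constant block matrix
\[
R_S=(M/N)^{d/2}\,[K_{\alpha-\beta}^T]_{\alpha\in A,\,\beta\in B}.
\]

\begin{lemma}\label{lem:window}
We have $\|R_S\|_2\le(M/N)^{d/2}\|F\|$. For all $z,z'\in\T^d$,
\[
\Phi_A(z)^*R_S\,\Phi_B(z')=\kappa_1\cdots\kappa_d\;F(y)^*,\qquad
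\kappa_i=\frac1N\sum_{p=0}^{N-1}(\bar z_iz_i')^p,
\]
where $y_i=z_i$ for $i\in S$ and $y_i=z_i'$ for $i\notin S$.
\end{lemma}
\begin{proof}
The bound follows from $\|F^T\|=\|F\|$. Since $|A||B|=(MN)^d$, the left-hand side of the identity equals
\[
\sum_a K_a^T\prod_{i=1}^d\ \frac1N\sum_{\alpha_i-\beta_i=a_i}z_i^{-\alpha_i}(z_i')^{\beta_i}.
\]
For $i\in S$ the index $\beta_i$ runs over all of $[0,N)$, so the $i$-th factor is $\kappa_iz_i^{-a_i}$. For $i\notin S$ the index $\alpha_i$ runs over all of $[0,N)$, so the factor is $\kappa_i(z_i')^{-a_i}$. \qed
\end{proof}

For $N=1$ and $z=z'$ this is the contraction used in~\cite{tn}, with the constant $k^{d/2}$, and $R_S$ is a multiple of an ordinary unfolding as in~\cite{f4}. We will also need the values at $z\ne z'$.

\section{Main results}

We begin with images. The theorem applies to every $1$-Lipschitz convolution and realizes one step of the Bj\"orck iteration~\cite{bjorck}. Orthogonal convolutions are fixed points of that step.

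\begin{theorem}\label{th:2d}
Let $F$ be a two-dimensional convolution of size $k$ with $\|F\|\le1$. The schedule $(1,2,1,2)$ realizes
\[
\tfrac32F-\tfrac12FF^*F
\]
with width $m=2(k-1)^2(c_{in}+c_{out})$ and passes of sizes $2(k-1)$, $3(k-1)$, $3(k-1)$, $2(k-1)$. In particular, every orthogonal convolution of size $k$ is realized by two separable layers whose composition has size $5k-6$.
\end{theorem}
\begin{proof}
Take $N=k-1$, $M=2N$ and $S=\{1\}$, so that
\[
A=[0,2N)\times[0,N),\qquad B=[0,N)\times[-N,N).
\]
By Lemma~\ref{lem:window}, $G=R_S/2$ satisfies $\|G\|_2\le1$. Define the following matrices with $m$ rows:
\begin{equation}\label{eq:xy}
V=\begin{bmatrix}G\\(I-G^TG)^{1/2}\end{bmatrix},\quad
\Psi=\begin{bmatrix}\Phi_A\\0\end{bmatrix},\quad
\begin{aligned}X&=\Psi-V\Phi_BF,\\ Y&=\Psi F^*-V\Phi_B.\end{aligned}
\end{equation}
Let a prime denote evaluation at $z'$ instead of $z$. We have $V^TV=I$, and Lemma~\ref{lem:window} and its adjoint give
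\begin{equation}\label{eq:cross}
\Psi^*V\Phi_B'=\tfrac12\kappa_1\kappa_2F(z_1,z_2')^*,\qquad
\Phi_B^*V^T\Psi'=\tfrac12\kappa_1\kappa_2F(z_1',z_2).
\end{equation}
At $z=z'$ both $\kappa_i$ equal $1$. Hence
\[
Y^*X=F-\tfrac12FF^*F-\tfrac12F+F=\tfrac32F-\tfrac12FF^*F.
\]
It remains to show that each of $X$ and $Y$ is a product of two isometric passes.

Let $z_2=z_2'$. Then $\kappa_2=1$ and $\Phi_B^*\Phi_B'=\kappa_1I$, so by~\eqref{eq:cross}
\[
X^*X'=\Phi_A^*\Phi_A'+\left(\kappa_1-\tfrac12\kappa_1-\tfrac12\kappa_1\right)F^*F'
=\Phi_{A_1}(z_1)^*\Phi_{A_1}(z_1').
\]
The exponents of $z_1$ in $X$ lie in $A_1$. Thus $X=C(z_2)\Phi_{A_1}(z_1)$ for a pass $C$ with exponents in $[-N,2N)$. The last display says that $\Phi_{A_1}(z_1)^*(C^*C-I)\Phi_{A_1}(z_1')=0$ for all $z_1,z_1'$. The monomials are linearly independent, so $C^*C=I$.

Now let $z_1=z_1'$. Then $\kappa_1=1$ and $\Psi^*\Psi'=\kappa_2I$, so
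\[
Y^*Y'=\Phi_B^*\Phi_B'+\left(\kappa_2-\tfrac12\kappa_2-\tfrac12\kappa_2\right)F(F')^*
=\Phi_{B_2}(z_2)^*\Phi_{B_2}(z_2').
\]
The exponents of $z_2$ in $Y$ lie in $B_2$. As before, $Y=\widetilde C(z_1)\Phi_{B_2}(z_2)$ for an isometry $\widetilde C$ with exponents in $[-N,2N)$.

Pad $\Phi_{A_1}$ and $\Phi_{B_2}$ with zeros to $m$ rows. By Lemma~\ref{lem:1d}, the isometries $\Phi_{A_1}$, $C$, $\widetilde C$, $\Phi_{B_2}$ are the first columns of orthogonal passes of the same sizes, which we name $W_1$, $W_2$, $W_3^*$, $W_4^*$. Then $X=W_2W_1E$ and $Y=W_3^*W_4^*E$, so $Y^*X=E^TW_4W_3W_2W_1E$. The size along each axis is $2N+3N-1=5k-6$. \qed
\end{proof}

\begin{remark}
A strided convolution is a rearrangement of pixels into channels followed by a convolution of stride one~\cite[Theorem 3]{tn}. The rearrangement preserves the norm, so the theorem applies to the second factor of any strided orthogonal layer.
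\end{remark}

In higher dimensions the order of the passes matters. We say that a schedule \emph{covers the axes $r$ times} if there are indices $1=t_0\le t_1\le\dots\le t_r=\ell$ such that each of the $r$ segments $s_{t_{j-1}},\dots,s_{t_j}$ contains all $d$ axes. Neighboring segments share one position. The least possible length is therefore $r(d-1)+1$, and the cyclic order $1,\dots,d,1,\dots$ attains it.

\begin{theorem}\label{th:d}
Let $d\ge2$ and let $s$ be a schedule.
\begin{enumerate}
\item[(a)] The schedule realizes every orthogonal convolution if and only if it covers the axes three times. If it does, a convolution of size $k$ is realized with total size at most $62M$ and width at most $(6d+1)M^d(c_{in}+c_{out})$, where $M=(2d+1)(k-1)$. If it does not, some two-channel orthogonal convolution of size $3$ is not realized with any width and any sizes.
\item[(b)] The schedule realizes every convolution with $\|F\|<1$ if and only if it covers the axes twice. If it does not, then for $k=2,4,8,\dots$ some orthogonal convolution $U$ of size $k$ satisfies $\|U-F\|\ge1-1/\sqrt k$ for every $F$ realized by $s$.
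\end{enumerate}
\end{theorem}
\begin{proof}
The constructions are in Appendix~\ref{app:upper} and the lower bounds are in Appendix~\ref{app:lower}. \qed
\end{proof}

Thus the class of orthogonal convolutions takes exactly $3d-2$ passes. Applying (b) to $(1-\varepsilon)U$ shows that approximating it to any accuracy takes exactly $2d-1$. In terms of separable layers, exact representation takes two for images and three for every $d\ge3$. By Lemma~\ref{lem:dil}, the lower bounds also hold for passes that are merely $1$-Lipschitz.

\begin{remark}
The lower bounds concern one set of weights used at all resolutions. The bound in (a) applies to a single resolution as well, once a box of that side contains the exponents of both the network and the target. A polynomial supported in such a box is determined by its values on the Fourier grid.
\end{remark}

We next consider the width. One more pass makes it linear in $k$, and polynomial growth cannot be avoided.

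\begin{proposition}\label{pr:narrow}
Consider two-dimensional orthogonal convolutions of size $k$ with $c_{in}=c_{out}=c$.
\begin{enumerate}
\item[(i)] Each is realized by five passes with width $2kc$ and total size at most $5k-6$.
\item[(ii)] For $k\le4$, each is realized by four passes with width $(k+1)c$ and total size $3k-2$.
\item[(iii)] For $k=2$, each is a product of three passes of size $2$ and width $c$. It is therefore a $3\times3$ BCOP convolution in the sense of \cite[Eq.~(2)]{li}, where the projectors have arbitrary ranks.
\item[(iv)] For $c=2$ and every $k$, there is one whose realizations with $\ell$ passes and width $m$ all satisfy $m^{\ell-1}\ge k/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:narrow}. \qed
\end{proof}

\section{Computation of the factors}

Algorithm~\ref{alg} collects the steps of Theorem~\ref{th:2d}. It takes one matrix square root and $\mathcal O(k)$ range computations. The costs are in exact arithmetic, with each decomposition counted as $\mathcal O(m^3)$ operations.

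\begin{algorithm}
\caption{Factorization into two separable layers}\label{alg}
\begin{algorithmic}
\State \textbf{Input} an orthogonal kernel $K\in\mathbb R^{c_{out}\times c_{in}\times k\times k}$.
\State Form $G=[K^T_{\alpha-\beta}]_{\alpha\in A,\beta\in B}$ and $V$ from~\eqref{eq:xy}. \Comment{$\mathcal O(m^3)$}
\State Form the coefficients of $X,Y$ and regroup them into $C,\widetilde C$. \Comment{$\mathcal O(k^2m^3)$}
\State Apply Lemma~\ref{lem:1d} to $\Phi_{A_1},C,\widetilde C,\Phi_{B_2}$. \Comment{$\mathcal O(k^2m^3)$}
\State \textbf{return} $W_1,W_2,W_3,W_4$.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:1d}, the four passes consist of $L=10k-14$ factors of size $2$, constant orthogonal matrices and a shift $z^o$. The axes $i_1,\dots,i_L$ of these factors and the exponent $o$ depend only on $k$. This gives a fixed trainable architecture of width $2p$:
\[
F_\theta=z^oE^TO_LD_LO_{L-1}\cdots D_1O_0E,\qquad D_t=\diag(I_p,\,z_{i_t}I_p),
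\]
with parameters $\theta=(O_0,\dots,O_L)$ in the connected group $SO(2p)^{L+1}$. Every $F_\theta$ is $1$-Lipschitz and has size $5k-6$. It is a block of an orthogonal convolution, but need not be orthogonal itself.

The set of square orthogonal kernels of a given size is disconnected, which can trap gradient methods~\cite{li}. At sufficient width the family $F_\theta$ has no spurious valleys in the sense of~\cite{vbb}.

\begin{proposition}\label{pr:valley}
Let $p\ge50k^2(c_{in}+c_{out})$. Every orthogonal convolution of size $k$ equals some $F_\theta$. For every real-valued convex loss $\mathcal L$ of the kernel and every initial $\theta$, there is a continuous path from $\theta$ to a global minimizer along which $\mathcal L(F_\theta)$ does not increase.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:valley}. \qed
\end{proof}

\section{Conclusion}

Reading the contraction of a kernel with Fourier vectors as a network gives an exact representation of all orthogonal convolutions with kernel size linear in $k$. The number of passes, $3d-2$, is optimal, and the admissible orders of the axes have a simple description. The price is auxiliary channels, which every construction with boundedly many passes must use. We have not determined the optimal width or the best constant in the kernel size, and we make no claim about performance in training.

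\begin{thebibliography}{99}
\bibitem{bss} Barnum, H., Saks, M., Szegedy, M.: Quantum query complexity and semi-definite programming. In: CCC (2003)
\bibitem{berry} Berry, D.W., Childs, A.M., Cleve, R., Kothari, R., Somma, R.D.: Exponential improvement in precision for simulating sparse Hamiltonians. In: STOC (2014)
\bibitem{bjorck} Bj\"orck, \AA., Bowie, C.: An iterative algorithm for computing the best estimate of an orthogonal matrix. SIAM J. Numer. Anal. (1971)
\bibitem{aoc} Boissin, T., Mamalet, F., et al.: An adaptive orthogonal convolution scheme for efficient and flexible CNN architectures. In: ICML (2025). arXiv:2501.07930
\bibitem{fr} Dritschel, M.A., Rovnyak, J.: The operator Fej\'er--Riesz theorem. In: A Glimpse at Hilbert Space Operators. Birkh\"auser (2010)
\bibitem{qsvt} Gily\'en, A., Su, Y., Low, G.H., Wiebe, N.: Quantum singular value transformation and beyond. In: STOC (2019)
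\bibitem{tn} Grishina, E., Gorbunov, M., Rakhuba, M.: Tight and efficient upper bound on spectral norm of convolutional layers. In: ECCV (2024). arXiv:2409.11859
\bibitem{jing} Jing, M., Wang, X., Yu, Z., Zhang, L.: Multivariate quantum signal processing with optimal query complexity. arXiv:2610.03393 (2026)
\bibitem{kt} Kautsky, J., Turcajov\'a, R.: A matrix approach to discrete wavelets. In: Wavelets: Theory, Algorithms, and Applications. Academic Press (1994)
\bibitem{laneve} Laneve, L.: An adversary bound for quantum signal processing. arXiv:2506.20484 (2025)
\bibitem{li} Li, Q., Haque, S., Anil, C., Lucas, J., Grosse, R., Jacobsen, J.H.: Preventing gradient attenuation in Lipschitz constrained convolutional networks. In: NeurIPS (2019). arXiv:1911.00937
\bibitem{liu} Liu, V.C., Vaidyanathan, P.P.: On factorization of a subclass of 2-D digital FIR lossless matrices for 2-D QMF bank applications. IEEE Trans. Circuits Syst. (1990)
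\bibitem{low} Low, G.H.: Multivariate quantum signal processing. arXiv:2610.01125 (2026)
\bibitem{park} Park, H.: Parametrized family of 2-D non-factorable FIR lossless systems and Gr\"obner bases. Multidimens. Syst. Signal Process. (2001)
\bibitem{shen} Shen, Z., Wu, Y., Yuan, X., Zhang, X.M., Zhang, Y.: Quantum algorithms for multivariable polynomial transformations: from efficient synthesis to quantum channel transformations. arXiv:2610.08714 (2026)
\bibitem{f4} Singla, S., Feizi, S.: Fantastic four: differentiable and efficient bounds on singular values of convolution layers. In: ICLR (2021)
\bibitem{su} Su, J., Byeon, W., Huang, F.: Scaling-up diverse orthogonal convolutional networks with a paraunitary framework. arXiv:2106.09121 (2021)
\bibitem{cayley} Trockman, A., Kolter, J.Z.: Orthogonalizing convolutional layers with the Cayley transform. In: ICLR (2021)
\bibitem{vaid} Vaidyanathan, P.P.: Multirate Systems and Filter Banks. Prentice Hall (1993)
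\bibitem{vbb} Venturi, L., Bandeira, A.S., Bruna, J.: Spurious valleys in one-hidden-layer neural network optimization landscapes. JMLR (2019)
\bibitem{xiao} Xiao, L., Bahri, Y., Sohl-Dickstein, J., Schoenholz, S., Pennington, J.: Dynamical isometry and a mean field theory of CNNs. In: ICML (2018)
\end{thebibliography}

\appendix

\section{Higher-dimensional constructions}\label{app:upper}

A \emph{sweep} is a product of $d$ passes of norm at most one, with one pass along each axis. Suppose that $F$ can be written as a product of $r$ sweeps for every choice of the orders within the sweeps. Then every schedule that covers the axes $r$ times realizes $F$. Indeed, select one occurrence of each axis in each segment, order the sweeps accordingly, and make all passes orthogonal by Lemma~\ref{lem:dil}. Passes assigned to the same position are multiplied, and unused positions receive the identity. Constant matrices of norm at most one can be absorbed into adjacent passes.

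\subsection{Sufficiency in Theorem~\ref{th:d}(b)}

At $z=z'$, Lemma~\ref{lem:window} gives $F=\Phi_B^*R_S^T\Phi_A$. If $\|F\|<1$, then $\|R_S\|_2\le1$ for large $N$. Hence $F$ is a product of two sweeps in any orders. \qed

\subsection{Sufficiency in Theorem~\ref{th:d}(a)}

Transposing $F$ and reversing the schedule if necessary, we assume $F^*F=I$. Take $N=2d(k-1)$ and $G_S=R_S/2$. Then
\[
\|G_S\|_2\le\tfrac12\left(1+\tfrac1{2d}\right)^{d/2}\le\tfrac12e^{1/4}<\tfrac23 .
\]
For each set of axes $S$ define
\[
J_S=\begin{bmatrix}I&-G_S\\0&(I-G_S^TG_S)^{1/2}\end{bmatrix},\qquad
X_S=J_S\begin{bmatrix}\Phi_{A(S)}\\ \Phi_{B(S)}F\end{bmatrix}.
\]
We have
\begin{equation}\label{eq:jj}
J_S^TJ_S=\begin{bmatrix}I&-G_S\\-G_S^T&I\end{bmatrix},\qquad
\|J_S\|_2^2\le\tfrac53,\qquad \|J_S^{-1}\|_2^2\le3 .
\end{equation}
The first sweep will produce $X_{\{1,\dots,d\}}$. The second will remove the axes from $S$ one by one, and the third will turn $X_\emptyset$ into $F$.

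\paragraph{The first and third sweeps.}
If two polynomials satisfy $X(z)^*X(z')=Y(z)^*Y(z')$ for all $z,z'$, their coefficients satisfy $X_a^TX_b=Y_a^TY_b$ for all $a,b$. Each is then obtained from the other by multiplication with a constant real partial isometry.

Let a prime denote evaluation at $z'$ and put $\kappa=\kappa_1\cdots\kappa_d$. For $S=\{1,\dots,d\}$ we have $\Phi_B^*\Phi_B'=\kappa I$. Lemma~\ref{lem:window} and~\eqref{eq:jj} give
\[
X_S^*X_S'=\Phi_A^*\Phi_A'+\kappa F^*F'-\tfrac12\kappa F^*F'-\tfrac12\kappa F^*F'=\Phi_A^*\Phi_A'.
\]
So $X_S$ is the sweep $\Phi_A$ followed by a constant partial isometry. For $S=\emptyset$ we have $\Phi_A^*\Phi_A'=\kappa I$, and
\[
X_\emptyset^*X_\emptyset'=\kappa I+(\Phi_BF)^*(\Phi_BF)'-\tfrac12\kappa(F')^*F'-\tfrac12\kappa F^*F=(\Phi_BF)^*(\Phi_BF)'.
\]
Here we used $F^*F=I$. A constant partial isometry therefore maps $X_\emptyset$ to $\Phi_BF$, and the sweep $\Phi_B^*$ maps this to $F$.

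\paragraph{The second sweep.}
Fix $i\in S$ and write $S_0=S$, $S_1=S\setminus\{i\}$. We construct a pass along axis $i$, of norm at most one, that maps $X_{S_0}$ to $X_{S_1}$. The boxes of $S_0$ and $S_1$ agree along all other axes. Denote these common $(d-1)$-dimensional boxes by $A^\circ$ and $B^\circ$. For $b=0,1$ we can write
\[
X_{S_b}=C_b(z_i)\begin{bmatrix}\Phi_{A^\circ}\\ \Phi_{B^\circ}F\end{bmatrix},\qquad C_b=J_{S_b}V_b,
\]
where $V_b(z_i)$ is the block diagonal isometry that inserts the Fourier vectors of axis $i$.

We claim that $C_0^*C_0=C_1^*C_1$. By~\eqref{eq:jj}, the diagonal blocks of both matrices are identities. For both $b=0$ and $b=1$, each $a_i\in[0,k)$ occurs exactly $N$ times as $\alpha_i-\beta_i$. Hence in both cases the $(\alpha^\circ,\beta^\circ)$ entry of the upper right block is
\[
-\frac12\left(\frac MN\right)^{(d-1)/2}\ \sum_{a_i=0}^{k-1}z_i^{-a_i}K^T_{(a_i,\,\alpha^\circ-\beta^\circ)} .
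\]
This proves the claim. Denote the common value by $H(z_i)$.

The passes $\Lambda_b=V_b^*J_{S_b}^{-1}$ satisfy $\Lambda_bC_b=I$. Set
\[
Z=C_1\Lambda_0+\Lambda_1^*C_0^*-\Lambda_1^*H\Lambda_0 .
\]
Then
\[
ZC_0=C_1+\Lambda_1^*H-\Lambda_1^*H=C_1,\qquad
Z^*C_1=\Lambda_0^*H+C_0-\Lambda_0^*H=C_0 .
\]
By~\eqref{eq:jj}, $\|Z\|\le2\sqrt5+5<30/\pi$. Thus $\|\delta Z\|\le1$ for $\delta=\sin(\pi/30)$.

The function $\sin(15\arcsin x)$ is a real odd polynomial $x\,g(x^2)$ of degree $15$. It is bounded by one in absolute value for $|x|\le1$ and equals one at $x=\delta$. The singular value decomposition of $Z(z_i)$ shows that the pass
\[
\widehat Z=\delta Z\,g(\delta^2Z^*Z)
\]
has norm at most one. Since $Z^*ZC_0=C_0$, we get $\widehat ZC_0=\delta g(\delta^2)C_1=C_1$. Therefore $\widehat ZX_{S_0}=X_{S_1}$. As $S$ and $i\in S$ were arbitrary, the second sweep can have any order.

\paragraph{Size and width.}
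The exponents of $V_0$, $V_1$ and $H$ lie in $[0,M)$, $[1-k,N)$ and $(-k,k)$, respectively. Those of $Z$ thus lie in $(-2M,2M)$, and $\widehat Z$ has size at most $60M$. The passes of the other two sweeps have size $M$, which gives at most $62M$ per axis. All $3d$ passes have at most $M^d(c_{in}+c_{out})$ rows and columns, so Lemma~\ref{lem:dil} gives the stated width. \qed

\section{Lower bounds}\label{app:lower}

\begin{lemma}\label{lem:split}
Let $d\ge2$. The parts below are consecutive and may be empty.

(i) A schedule that does not cover the axes twice splits into two parts that omit axes $j$ and $i$, respectively, with $i\ne j$.

(ii) A schedule that does not cover the axes three times splits into three parts that omit axes $j$, $i$ and $l$, respectively, with $i\notin\{j,l\}$.
\end{lemma}
\begin{proof}
If an axis $j$ never occurs, take the whole schedule as the first part. Otherwise let $u$ be the least index for which $s_1,\dots,s_u$ contains all axes, and $v$ the greatest index for which $s_v,\dots,s_\ell$ does. The axis $s_u$ does not occur before position $u$, and $s_v$ does not occur after position $v$.

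If $u>v$, cut just before $u$ and take $j=s_u$, $i=s_v$. This gives (i), and also (ii) with an empty third part and $l=j$. If $u\le v$, the schedule covers the axes twice. It covers them three times unless $s_u,\dots,s_v$ omits some axis $i$. In that case take this segment as the middle part, with $j=s_u$ and $l=s_v$. \qed
\end{proof}

\subsection{Necessity in Theorem~\ref{th:d}(a)}

Take $i,j,l$ from Lemma~\ref{lem:split}(ii). Consider the orthogonal passes
\begin{equation}\label{eq:dq}
D(x)=\begin{bmatrix}1&0\\0&x\end{bmatrix},\qquad
Q(x)=\frac12\begin{bmatrix}1+x&1-x\\1-x&1+x\end{bmatrix}.
\end{equation}
Note that $Q(1)=I$ and that $\Sigma=Q(-1)$ swaps the two coordinates. The orthogonal convolution
\[
U(z)=Q(z_l)D(z_i)Q(z_j)
\]
has size at most $3$. Suppose that the schedule realizes it, and let $W^{(1)},W^{(2)},W^{(3)}$ be the products over the three parts. Since $U$ is an isometry, $W^{(3)}W^{(2)}W^{(1)}E=EU$.

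Put $X=W^{(1)}E$, which does not depend on $z_j$, and $Y=(W^{(3)})^*E$, which does not depend on $z_l$. Then $W^{(2)}X=YU$. If $z$ and $z'$ differ only in coordinate $i$, the unitary matrix $W^{(2)}$ is the same at both points. Consequently
\begin{equation}\label{eq:inter}
U(z)\,\Gamma=\Omega\,U(z'),\qquad \Gamma=X(z)^*X(z'),\quad \Omega=Y(z)^*Y(z').
\end{equation}
Take $z_i=1$, $z_i'=\zeta$, $z_j,z_l\in\{\pm1\}$, and set all other coordinates to $1$. At $\zeta=1$ we have $\Gamma=\Omega=I$. By continuity we can fix $\zeta\ne\pm1$ for which these finitely many matrices are invertible. Write $D=D(\zeta)$.

If $j=l$, then $\Gamma$ and $\Omega$ do not depend on $z_j$. Equation~\eqref{eq:inter} at $z_j=1$ and $z_j=-1$ gives $\Gamma=\Omega D$ and $\Gamma=\Omega\Sigma D\Sigma$. Hence $D=\Sigma D\Sigma$ and $\zeta=1$, a contradiction.

If $j\ne l$, write $\Gamma_\pm$ for the values at $z_l=\pm1$ and $\Omega_\pm$ for the values at $z_j=\pm1$. The four instances of~\eqref{eq:inter} are
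\[
\Gamma_+=\Omega_+D,\quad \Sigma\Gamma_-=\Omega_+\Sigma D,\quad
\Sigma\Gamma_+=\Omega_-D\Sigma,\quad \Gamma_-=\Omega_-\Sigma D\Sigma .
\]
The first two give $\Gamma_+^{-1}\Sigma\Gamma_-=D^{-1}\Sigma D$. The last two give $\Gamma_+^{-1}\Sigma\Gamma_-=\Sigma(D^{-1}\Sigma D)\Sigma$. Therefore
\[
\begin{bmatrix}0&\zeta\\\zeta^{-1}&0\end{bmatrix}=\begin{bmatrix}0&\zeta^{-1}\\\zeta&0\end{bmatrix},
\]
and $\zeta^2=1$, again a contradiction. \qed

A schedule that realizes a direct sum realizes each summand. The direct sum of these examples over all admissible $i,j,l$ is thus a single orthogonal convolution of size $3$ that no $3d-3$ passes realize, in any order.

\subsection{Necessity in Theorem~\ref{th:d}(b)}

Take $i,j$ from Lemma~\ref{lem:split}(i). Let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, and let
\[
U(z)=\diag(1,z_i,\dots,z_i^{k-1})\;H\;\diag(1,z_j,\dots,z_j^{k-1}).
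\]
Set all other variables to $1$. Any realized $F$ then has the form $Y(z_j)X(z_i)$ with $\|X\|,\|Y\|\le1$. The coefficient of $z_i^pz_j^q$ in $F$ is $Y_qX_p$. Integrating over $\T^2$ with the normalized measure, and summing over $p,q\in[0,k)$, we obtain
\[
\begin{aligned}
\left|\int\tr U^*F\right|&=\Big|\sum_{p,q}H_{pq}\,e_p^TY_qX_pe_q\Big|\\
&\le\frac1{\sqrt k}\Big(\sum_{p,q}\|e_p^TY_q\|_2^2\Big)^{1/2}\Big(\sum_{p,q}\|X_pe_q\|_2^2\Big)^{1/2}\le\sqrt k .
\end{aligned}
\]
The last step applies Parseval's identity to each row of $Y$ and each column of $X$. Since $\int\tr U^*U=k$, we get $k\|U-F\|\ge|\int\tr U^*(U-F)|\ge k-\sqrt k$. \qed

\section{Width of the realization}\label{app:narrow}

\subsection{Proof of Proposition~\ref{pr:narrow}(i) and (ii)}

Write $F=\sum_az_1^aF_a(z_2)$ and take $N=\lceil(k-1)/3\rceil$, so that $M=N+k-1\le4N$. We use windows along the first axis only:
\[
G(z_2)=\tfrac12\sqrt{M/N}\;[F_{\alpha-\beta}(z_2)^*]_{\alpha\in[0,M),\,\beta\in[0,N)} .
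\]
For each $z_2$ the block matrix is a section of a one-dimensional convolution of norm one, so $\|G\|\le1$. By Lemma~\ref{lem:dil}(i), $G$ is the top block of an isometry $V(z_2)$ of size $k$ with $(M+2N)c\le2kc$ rows. Let $\Psi(z_1)$ be $\Phi_{[0,M)}$ padded with zeros to that height, and let $\Phi=\Phi_{[0,N)}(z_1)$. Summing over $\alpha$ gives $V^*\Psi=\frac12\Phi F$. Hence
\[
(2VV^*-I)\Psi=V\Phi F-\Psi,\qquad \Psi^*(V\Phi F-\Psi)=\tfrac12F^*F-I=-\tfrac12I .
\]
The reflection $I-2\Psi\Psi^*$ therefore maps $V\Phi F-\Psi$ to $V\Phi F$, and
\[
F=\Phi^*\cdot V^*\cdot(I-2\Psi\Psi^*)\cdot(2VV^*-I)\cdot\Psi .
\]
The two reflections are orthogonal passes. Lemma~\ref{lem:1d} completes $\Psi$, $V$ and the zero-padded $\Phi$ at the same width. The total size is $3k-2$ along the second axis and $3(M-1)+N=3k+4N-6\le5k-6$ along the first. This proves (i).

For $k\le4$ we have $N=1$ and $\Phi=I$, so four passes remain. Averaging $FF^*=I$ over $z_1$ gives $G^*G=\frac k4\sum_aF_aF_a^*=\frac k4I$. We may thus obtain $V$ by appending just the $c$ rows $\sqrt{1-k/4}\,I$ to $G$. This proves (ii). \qed

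\subsection{Proof of Proposition~\ref{pr:narrow}(iii)}

In this subsection only, write $F=A+Bz_1+Cz_2+Dz_1z_2$. The identities $F^*F=I$ and $FF^*=I$ give
\begin{gather}
D^TA=0,\quad B^TC=0,\quad B^TA=-D^TC,\notag\\
AD^T=0,\quad CB^T=0,\quad AB^T=-CD^T,\quad BD^T=-AC^T.\label{eq:rows}
\end{gather}
Let $\Pi$ project onto the sum of the ranges of $A$ and $C$, and let $P=I-\Pi$. The orthogonal convolution $\widetilde F=(\Pi+z_1^{-1}P)F$ has the same form as $F$, with
\[
\widetilde A=A+PB,\quad \widetilde B=\Pi B,\quad \widetilde C=C+PD,\quad \widetilde D=\Pi D .
\]
We have $B^TC=0$, $AB^TA=-CD^TA=0$ and $PBB^TA=-PBD^TC=PAC^TC=0$. Thus $(A+PB)B^T$ vanishes on the ranges of $A$ and $C$, which means that $\widetilde A\widetilde B^T=0$.

Together with~\eqref{eq:rows} for $\widetilde F$, this shows that all rows of $\widetilde A,\widetilde C$ are orthogonal to all rows of $\widetilde B,\widetilde D$. Let $\widetilde P$ project onto the span of the latter. Then
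\[
F=(I-P+z_1P)\;\widetilde F(1,z_2)\;(I-\widetilde P+z_1\widetilde P).
\]
Factor the middle pass by Lemma~\ref{lem:1d}, move its constant matrix to the left by conjugating the projectors, and append a trivial factor along the second axis. This is the $3\times3$ BCOP form. \qed

\subsection{Proof of Proposition~\ref{pr:narrow}(iv)}

With $D,Q$ from~\eqref{eq:dq}, let $U=(D(z_1)Q(z_2))^{k-1}$. The matrix $D(z_1)Q(z_2)$ has determinant $z_1z_2$ and trace $\frac12(1+z_1)(1+z_2)$. For $z_j=e^{\mathrm i\tau_j}$ with $0<\tau_j<\pi$ and $x_j=\cos(\tau_j/2)$, it follows that
\[
\tr U=2e^{\mathrm i(k-1)(\tau_1+\tau_2)/2}\,T_{k-1}(x_1x_2),
\]
where $T_{k-1}$ is the Chebyshev polynomial. In the monomial bases, the coefficient matrix of $T_{k-1}(x_1x_2)$ is diagonal with $\lceil k/2\rceil$ nonzero entries. Hence $\tr U$ is not a sum of fewer than $k/2$ products $f(z_1)g(z_2)$. On the other hand, expanding a product of $\ell$ passes of width $m$ writes each entry as a sum of $m^{\ell-1}$ such products. Therefore $2m^{\ell-1}\ge k/2$. \qed

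\section{Absence of spurious valleys}\label{app:valley}

\subsection*{Proof of Proposition~\ref{pr:valley}}

\paragraph{Completeness.}
Theorem~\ref{th:2d} uses $m\le p$ channels. Extend the constant factors by the identity to $2p$ channels. Extend each projector by a projector on the new channels so that its rank becomes $p$. Each factor of size $2$ is then orthogonally conjugate to the corresponding $D_t$, which gives the form $F_\theta$ with all $O_t\in O(2p)$. The matrix $\diag(-1,1,\dots,1)$ commutes with every $D_t$, so all negative determinants can be moved into $O_L$. Finally, we may change the sign of the last row of $O_L$, because $E^T$ drops it.

\paragraph{Descent path.}
As in~\cite{vbb}, we build a minimizer in the unused channels and then interpolate. By compactness there is a global minimizer $\widetilde\theta$. Define the intermediate states
\[
X_0=E,\qquad Y_t=O_tX_t,\qquad X_{t+1}=D_{t+1}Y_t,
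\]
and likewise $\widetilde X_t,\widetilde Y_t$ for $\widetilde\theta$. Let $[X]$ be the span of the columns of all coefficients of $X$. For every state its dimension is at most $q=(5k-6)^2c_{in}$, and $2q+c_{out}<p$. Let $\mathcal E$ be the span of the first $c_{out}$ coordinates. These dimension bounds let us choose orthogonal matrices $G_{-1},\dots,G_L$ such that:
\begin{itemize}
\item $G_{-1}[X_0]\perp[X_0]$;
\item for $0\le t<L$, the matrix $G_t$ has two diagonal $p\times p$ blocks, and in each half of the channels the projections of $G_t[\widetilde Y_t]$ and $[Y_t]$ are orthogonal;
\item $G_L([\widetilde Y_L]+\mathcal E)\perp[Y_L]+\mathcal E$.
\end{itemize}
For $0\le t<L$ the matrix $G_t$ commutes with $D_{t+1}$. For all $0\le t\le L$ we have $G_{t-1}[\widetilde X_t]\perp[X_t]$ and $G_t[\widetilde Y_t]\perp[Y_t]$.

Hence some $\widehat O_t\in SO(2p)$ agrees with $O_t$ on $[X_t]$ and with $G_t\widetilde O_tG_{t-1}^T$ on $G_{t-1}[\widetilde X_t]$; a spare dimension fixes the determinant. The rotations that agree with $O_t$ on $[X_t]$ form a coset of a special orthogonal group, which is path connected. We can therefore move every $O_t$ to $\widehat O_t$ without changing any state.

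The resulting product maps $X_0$ to $Y_L$ and $G_{-1}X_0$ to $G_L\widetilde Y_L$. Now let $\tau$ run from $0$ to $\pi/2$. Rotate the input embedding $E$ to $\cos\tau\,E+\sin\tau\,G_{-1}E$ and the output embedding $E$ to $\cos\tau\,E+\sin\tau\,G_LE$, absorbing these rotations into $\widehat O_0$ and $\widehat O_L$. The cross terms vanish by the choice of $G_L$, so the network computes
\[
\cos^2\!\tau\;F_\theta+\sin^2\!\tau\;F_{\widetilde\theta}.
\]
The loss is convex on this segment and attains its minimum at $F_{\widetilde\theta}$. It is therefore nonincreasing along the path. \qed

\end{document}
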